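\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bar x}

\begin{document}
\title{A short convergence proof for the inexact Newton method with feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the local convergence theorem of de Oliveira and Ferreira for the inexact Newton method with feasible inexact projections. Inserting the solution into the acceptance test of the projection yields one scalar inequality, from which the linear, superlinear and higher-order rates are read off. No stability lemma for projections is needed, and the same argument covers smooth and nonsmooth equations. All the original radii and error bounds are recovered. An example shows that a hypothesis used tacitly in one case of the original superlinear statement cannot be omitted.
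\end{abstract}

\section{Introduction}\label{sec:intro}
Complementarity problems and variational inequalities are often solved by rewriting them as equations $f(x)=0$, with $f:\Omega\to\R^n$ locally Lipschitz continuous on an open set $\Omega\subseteq\R^n$; see \cite{FP}. Newton's method for such equations was analyzed in \cite{QS}, and its inexact version, in the sense of \cite{DES}, in \cite{MQ}. When the unknown is confined to a closed convex set $C\subset\Omega$, the problem becomes
\begin{equation}\label{eq:problem}
x\in C,\qquad f(x)=0.
\end{equation}
For \eqref{eq:problem}, de Oliveira and Ferreira \cite{OF} introduced the \emph{inexact Newton-InexP method}, which follows each inexact Newton step by a feasible inexact projection in the sense of \cite{OFS}. Their main result, \cite[Theorem~2]{OF}, gives explicit conditions for local convergence, an error bound, and three rates. A smooth counterpart, \cite[Theorem~3]{OF}, is proved separately. All references to \cite{OF} below are to its arXiv version.

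Both proofs pass through a stability lemma, originating in \cite[Lemma~4]{GM}, that compares an inexact projection of one point with the exact projection of another. They then show that the errors decrease and rule out a positive limit. The majorant analysis of the smooth case in \cite{GO} has the same structure, and the lemma remains in use; see, for example, \cite{SFS}. A sharper form of it, with $\sqrt\theta$ instead of $\sqrt{2\theta}$ for a tolerance $\theta$, was derived in \cite[Proposition~1]{GGO} from the variational characterization and the nonexpansiveness of the exact projection. We know of no later proof of \cite[Theorem~2]{OF} itself.

Our purpose is to prove these theorems directly. We evaluate the inequality defining the inexact projection at the solution and apply the Cauchy--Schwarz inequality once. This bounds the ratio of consecutive errors by a constant below one, and also by a sum of three terms, one for each source of error. The theorems of \cite{OF} then follow by substituting constants.

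Some ingredients are borrowed. The bound on the Newton point is the classical one of \cite{DES,MQ,QS}, also used in \cite{OF}. The constant $\sqrt\theta$, which our argument produces as well, is due to \cite{GGO}. Testing an inexact projection at a feasible point appears in \cite[Lemma~3]{AFP} for gradient methods, where squares are expanded and the constant is $\sqrt{2\theta}$; it is also implicit in the way \cite{OF} applies its lemma. What we contribute is the reduction of the whole analysis to the proof of Proposition~\ref{pr:main}, and the following correction. When the exponent $\mu$ of \cite[Theorem~2]{OF} is zero, the proof of superlinear convergence given there treats a constant $\epsilon$ as arbitrarily small, although the statement fixes it. We prove that assertion under the reading its proof requires, and show that it is false for fixed $\epsilon$. Every other assertion of the theorem is proved as stated.

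Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:method} recalls the method and contains the proof. Section~\ref{sec:special} treats semismooth functions and radially H\"older derivatives, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusions} concludes.

\section{Notations and definitions}\label{sec:notation}
This section collects the standing assumptions and terminology. We use the Euclidean norm and the induced matrix norm, and write $B_\delta(x)$ for the open ball with center $x$ and radius $\delta$. Throughout, $\Omega$, $C$ and $f$ are as in \eqref{eq:problem}, the point $\xb$ solves \eqref{eq:problem}, and $r,\Gamma>0$ satisfy $B_r(\xb)\subset\Omega$ and
\begin{equation}\label{eq:gamma}
\|f(x)\|\le\Gamma\|x-\xb\|,\qquad\forall~x\in B_r(\xb).
\end{equation}

\begin{definition}
The \emph{Clarke generalized Jacobian} $\partial f(x)$ is the convex hull of all limits of matrices $f'(u_j)$, where $u_j\to x$ and $f$ is differentiable at each $u_j$. We call $f$ \emph{regular} at $x$ if $\partial f(x)$ contains no singular matrix.
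\end{definition}

\begin{remark}\label{rm:clarke}
The set $\partial f(x)$ is nonempty and compact, and an open set of matrices containing it also contains $\partial f(u)$ for all $u$ near $x$; see \cite[Proposition~2.6.2]{Clarke}. If $f$ is continuously differentiable, then $\partial f(x)=\{f'(x)\}$.
\end{remark}

We measure the relative linearization error by $\omega(\xb):=0$ and
\begin{equation}\label{eq:omega}
\omega(x):=\max_{V\in\partial f(x)}\frac{\|f(x)+V(\xb-x)\|}{\|x-\xb\|},\qquad x\in\Omega\setminus\{\xb\}.
\end{equation}
For a sequence $\{x_k\}$ we write $t_k:=\|x_k-\xb\|$. Convergence to $\xb$ is \emph{$Q$-linear} if $t_{k+1}\le qt_k$ for a fixed $q<1$, \emph{$Q$-superlinear} if $t_{k+1}=o(t_k)$, and \emph{of order $1+\mu$} if $t_{k+1}=O(t_k^{1+\mu})$.

\section{Inexact Newton-InexP method}\label{sec:method}
Here we recall the method of \cite{OF} and establish its local convergence. The projections it accepts are the following.

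\begin{definition}
For $y\in\R^n$, $x\in C$ and $\theta\ge0$, the set of \emph{feasible inexact projections} is
\[
P_C(y,x,\theta):=\left\{w\in C:~\langle y-w,z-w\rangle\le\theta\|y-x\|^2\ \text{ for all }z\in C\right\}.
\]
\end{definition}

\begin{algorithm}[Inexact Newton-InexP method]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Choose $\eta,\theta>0$, tolerances $\eta_k\in[0,\eta)$ and $\theta_k\in[0,\theta)$, and $x_0\in C$. Put $k=0$.
\item[Step 1.] Stop if $f(x_k)=0$. If not, pick $V_k\in\partial f(x_k)$ and $y_k\in\R^n$ with
\begin{equation}\label{eq:residual}
\|f(x_k)+V_k(y_k-x_k)\|\le\eta_k\|f(x_k)\|.
\end{equation}
\item[Step 2.] Take $x_{k+1}=y_k$ when $y_k\in C$, and any $x_{k+1}\in P_C(y_k,x_k,\theta_k)$ when $y_k\notin C$.
\item[Step 3.] Increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}

\begin{remark}
An iteration can be carried out whenever $V_k$ is nonsingular, because the exact Newton point and the exact projection are admissible. In both cases of Step~2 we have $x_{k+1}\in P_C(y_k,x_k,\theta_k)$, since $y_k-x_{k+1}=0$ in the first. Assertions about convergence refer to runs that do not stop; in such runs $t_k>0$ for all $k$.
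\end{remark}

The higher-order rates will be obtained for tolerances that also satisfy
\begin{equation}\label{eq:forcing}
\eta_k\le\eta\|f(x_k)\|^{\mu},\qquad\theta_k\le\theta\|f(x_k)\|^{2\mu},\qquad k=0,1,\ldots.
\end{equation}
The next result contains the entire convergence argument.

\begin{proposition}\label{pr:main}
Let $0<\delta\le r$ and $K,W>0$. Suppose that, at each $x\in B_\delta(\xb)$, the function $f$ is regular, $\|V^{-1}\|\le K$ for all $V\in\partial f(x)$, and $\omega(x)\le W$. Suppose also that
\begin{equation}\label{eq:small}
\big(1+\sqrt\theta\,\big)\big[1+K(\eta\Gamma+W)\big]<2.
\end{equation}
Then Algorithm~\ref{alg} is well defined for $x_0\in C\cap B_\delta(\xb)$. Its iterates stay in $C\cap B_\delta(\xb)$, converge $Q$-linearly to $\xb$, and satisfy
\begin{equation}\label{eq:step}
t_{k+1}\le\big[a_k+\sqrt{\theta_k}\,(1+a_k)\big]t_k,\qquad a_k:=\|V_k^{-1}\|\big(\eta_k\Gamma+\omega(x_k)\big).
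\end{equation}
Moreover, the convergence is
\begin{itemize}
\item[(a)] $Q$-superlinear, if $\eta_k\to0$, $\theta_k\to0$, and $\omega(x)\to0$ as $x\to\xb$;
\item[(b)] of order $1+\mu$, where $0\le\mu\le1$, if \eqref{eq:forcing} holds and $\omega(x)=O(\|x-\xb\|^\mu)$ as $x\to\xb$.
\end{itemize}
\end{proposition}

\begin{proof}
Translate so that $\xb=0$, and let $x_k\in C\cap B_\delta(0)$ with $f(x_k)\ne0$. Then $V_k$ is nonsingular, and
\[
V_ky_k=\big[f(x_k)+V_k(y_k-x_k)\big]-\big[f(x_k)-V_kx_k\big]
\]
gives $\|y_k\|\le a_kt_k$ by \eqref{eq:gamma}, \eqref{eq:omega} and \eqref{eq:residual}. The Cauchy--Schwarz inequality and the choice $z=0$ in the definition of $P_C(y_k,x_k,\theta_k)$ now yield
\begin{equation}\label{eq:key}
t_{k+1}\,(t_{k+1}-a_kt_k)\le\langle x_{k+1}-y_k,\,x_{k+1}\rangle\le\theta_k\|y_k-x_k\|^2\le\big[\sqrt{\theta_k}\,(1+a_k)t_k\big]^2.
\end{equation}
The two factors on the left cannot both exceed the bracket on the right. So the smaller one, $t_{k+1}-a_kt_k$, does not, and this is \eqref{eq:step}.

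The coefficient in \eqref{eq:step} equals $(1+\sqrt{\theta_k})(1+a_k)-1$, which by \eqref{eq:small} is at most a constant $q<1$ independent of $k$. By induction, all iterates lie in $C\cap B_\delta(0)$ and $t_{k+1}\le qt_k$. Finally, as $1+a_k<2$,
\[
t_{k+1}/t_k\le K\Gamma\eta_k+K\omega(x_k)+2\sqrt{\theta_k}.
\]
Each of the three terms tends to zero in case (a), and is $O(t_k^\mu)$ in case (b) because $\|f(x_k)\|\le\Gamma t_k$.
\end{proof}

We now obtain the main theorem, \cite[Theorem~2]{OF}, by choosing $K$ and $W$.

\begin{theorem}\label{th:main}
Let $f$ be regular at $\xb$, and let $\lambda\ge\max\{\|V^{-1}\|:V\in\partial f(\xb)\}$. Take $0\le\mu\le1$, $\epsilon>0$ and $0<\delta\le\min\{r,1\}$. Suppose that for $x\in B_\delta(\xb)$ every $V\in\partial f(x)$ is nonsingular, with
\begin{align}
\|V^{-1}\|&\le\frac{\lambda}{1-\epsilon\lambda},\label{eq:inv}\\
\|f(\xb)-f(x)-V(\xb-x)\|&\le\epsilon\|x-\xb\|^{1+\mu}.\label{eq:lin}
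\end{align}
Suppose further that $0<\theta<1/2$ and
\begin{equation}\label{eq:constants}
0<\eta<\frac{1-\sqrt{2\theta}}{\lambda\Gamma(1+\sqrt{2\theta})},\qquad
\epsilon<\frac{(1-\sqrt{2\theta})-\eta\lambda\Gamma(1+\sqrt{2\theta})}{2\lambda}.
\end{equation}
If $x_0\in C\cap B_\delta(\xb)$, the iterates of Algorithm~\ref{alg} stay in this set, converge $Q$-linearly to $\xb$, and satisfy
\begin{equation}\label{eq:bound}
t_{k+1}\le\left[\frac{\lambda(\eta_k\Gamma+\epsilon t_k^\mu)}{1-\epsilon\lambda}\big(1+\sqrt{2\theta_k}\big)+\sqrt{2\theta_k}\right]t_k.
\end{equation}
Under \eqref{eq:forcing}, the convergence is of order $1+\mu$. If $\eta_k\to0$ and $\theta_k\to0$, it is $Q$-superlinear. In this last assertion, when $\mu=0$, we assume that \eqref{eq:lin} holds for every $\epsilon>0$ on some ball about $\xb$ depending on $\epsilon$.
\end{theorem}

\begin{proof}
The condition on $\epsilon$ in \eqref{eq:constants} reads $(1+\sqrt{2\theta})(1+\lambda\eta\Gamma)<2(1-\epsilon\lambda)$; in particular, $\epsilon\lambda<1$. For $K=\lambda/(1-\epsilon\lambda)$ and $W=\epsilon$ we have
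\[
1+K(\eta\Gamma+W)=\frac{1+\lambda\eta\Gamma}{1-\epsilon\lambda},
\]
so \eqref{eq:small} holds. Also $\omega(x)\le\epsilon\|x-\xb\|^\mu\le W$ on $B_\delta(\xb)$, by \eqref{eq:lin} and $\delta\le1$. Thus Proposition~\ref{pr:main} applies: \eqref{eq:step} implies \eqref{eq:bound}, and (b) gives the order $1+\mu$. In the last assertion $\omega(x)\to0$ as $x\to\xb$, so it follows from (a).
\end{proof}

\begin{remark}
The final sentence of Theorem~\ref{th:main} spells out what the proof in \cite{OF} uses when it lets $\epsilon$ be arbitrarily small. Example~\ref{ex:epsilon} shows that the superlinear assertion is false without it.
\end{remark}

The smooth result, \cite[Theorem~3]{OF}, corresponds to another choice of $K$ and $W$.

\begin{theorem}\label{th:smooth}
Let $f$ be continuously differentiable with $f'(\xb)$ nonsingular, and put $\lambda=\|f'(\xb)^{-1}\|$. Take $0<\mu\le1$, $L>0$ and $0<\hat\delta\le r$. Suppose that for $x\in B_{\hat\delta}(\xb)$ the matrix $f'(x)$ is nonsingular and
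\[
\|f'(x)^{-1}\|\le\frac{\lambda}{1-\lambda L\|x-\xb\|^\mu},\qquad
\omega(x)\le\frac{\mu L}{1+\mu}\|x-\xb\|^{\mu}.
\]
Let $0<\theta<1/2$, let $\eta$ be as in \eqref{eq:constants}, and let $0<\delta<\hat\delta$ satisfy
\begin{equation}\label{eq:radius}
\lambda L\delta^\mu<\frac{(1+\mu)\big[(1-\sqrt{2\theta})-\eta\lambda\Gamma(1+\sqrt{2\theta})\big]}{1+2\mu-\sqrt{2\theta}}.
\end{equation}
If $x_0\in C\cap B_\delta(\xb)$, the iterates of Algorithm~\ref{alg} stay in this set, converge $Q$-linearly to $\xb$, and satisfy
\begin{equation}\label{eq:bound2}
t_{k+1}\le\left[\frac{\lambda\big[\eta_k\Gamma(1+\mu)+\mu Lt_k^\mu\big]}{(1+\mu)(1-\lambda Lt_k^\mu)}\big(1+\sqrt{2\theta_k}\big)+\sqrt{2\theta_k}\right]t_k.
\end{equation}
The convergence is $Q$-superlinear if $\eta_k\to0$ and $\theta_k\to0$, and of order $1+\mu$ under \eqref{eq:forcing}.
\end{theorem}

\begin{proof}
Put $s=\sqrt{2\theta}$ and $h=\lambda L\delta^\mu$. Since $(1+\mu)(1-s)<1+2\mu-s$, condition \eqref{eq:radius} gives $h<1$. Then $K=\lambda/(1-h)$ and $W=\mu L\delta^\mu/(1+\mu)$ bound $\|f'(x)^{-1}\|$ and $\omega(x)$ on $B_\delta(\xb)$, and
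\[
1+K(\eta\Gamma+W)=\frac{1+\lambda\eta\Gamma-h/(1+\mu)}{1-h}<\frac{2}{1+s}.
\]
The last inequality is \eqref{eq:radius} rearranged, using $1+2\mu-s=2(1+\mu)-(1+s)$. Hence Proposition~\ref{pr:main} applies. Inserting the two assumed bounds at $x=x_k$ into \eqref{eq:step} gives \eqref{eq:bound2}, and (a) and (b) give the rates.
\end{proof}

\section{Special cases}\label{sec:special}
The two applications \cite[Theorems~5 and~8]{OF} also follow from Proposition~\ref{pr:main}, with no further lemma. We prove them under the conditions
\begin{equation}\label{eq:range}
0<\theta<1,\qquad0<\eta<\frac{1-\sqrt\theta}{\lambda\Gamma(1+\sqrt\theta)}.
\end{equation}
These are weaker than the conditions of \cite{OF}, which have $2\theta$ in place of $\theta$.

\subsection{Under semismooth condition}
In terms of $\omega$, the notion of semismoothness adopted in \cite{OF} takes the following form.

\begin{definition}
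Let $f$ be directionally differentiable. It is \emph{semismooth} at $\xb$ if $\omega(x)\to0$ as $x\to\xb$, and \emph{$\mu$-order semismooth} at $\xb$, where $0<\mu\le1$, if $\omega(x)=O(\|x-\xb\|^\mu)$ as $x\to\xb$.
\end{definition}

\begin{theorem}\label{th:semismooth}
Let $f$ be semismooth and regular at $\xb$, let $\lambda\ge\max\{\|V^{-1}\|:V\in\partial f(\xb)\}$, and assume \eqref{eq:range}. There is $\delta\in(0,r]$ such that, for $x_0\in C\cap B_\delta(\xb)$, the iterates of Algorithm~\ref{alg} stay in this set and converge $Q$-linearly to $\xb$. The convergence is $Q$-superlinear if $\eta_k\to0$ and $\theta_k\to0$. It is of order $1+\mu$ if $f$ is $\mu$-order semismooth at $\xb$ and \eqref{eq:forcing} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:range}, $(1+\sqrt\theta)(1+\lambda\eta\Gamma)<2$, so \eqref{eq:small} holds for some $K>\lambda$ and $W>0$. The nonsingular matrices $V$ with $\|V^{-1}\|<K$ form an open set containing $\partial f(\xb)$. By Remark~\ref{rm:clarke} and semismoothness, there is $\delta\in(0,r]$ such that this set contains $\partial f(x)$, and $\omega(x)\le W$, for all $x\in B_\delta(\xb)$. Now apply Proposition~\ref{pr:main}.
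\end{proof}

\subsection{Under radial H\"older condition on the derivative}
This case reduces to the preceding one.

\begin{definition}
Let $f$ be continuously differentiable. Its derivative is \emph{radially H\"older} at $\xb$, with constants $L>0$ and $0<\mu\le1$, if
\[
\|f'(x)-f'(\xb+\tau(x-\xb))\|\le L(1-\tau^\mu)\|x-\xb\|^\mu
\]
whenever $\tau\in[0,1]$ and both points lie in $\Omega$.
\end{definition}

\begin{theorem}\label{th:holder}
Let $f'$ be radially H\"older at $\xb$ with constants $L$ and $\mu$, let $f'(\xb)$ be nonsingular, and assume \eqref{eq:range} with $\lambda=\|f'(\xb)^{-1}\|$. Then $f$ is regular and $\mu$-order semismooth at $\xb$, so all conclusions of Theorem~\ref{th:semismooth} hold.
\end{theorem}

\begin{proof}
We have $\partial f(x)=\{f'(x)\}$, and for $x\in B_r(\xb)$,
\[
f(x)+f'(x)(\xb-x)=\int_0^1\big[f'(\xb+\tau(x-\xb))-f'(x)\big](x-\xb)\,d\tau.
\]
Hence $\omega(x)\le L\|x-\xb\|^\mu$.
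\end{proof}

\begin{remark}
The bound on $\eta$ in \cite[Theorem~8]{OF} is printed with $\|f'(\xb)\|$. We read this as a misprint for $\|f'(\xb)^{-1}\|$, the quantity that its proof requires. As printed, the bound would allow $\eta_k=1$, and hence $x_{k+1}=x_k$, for $f(x)=x/10$, $\Gamma=1/10$ and $\theta=1/8$.
\end{remark}

\section{Examples}\label{sec:examples}
Two examples with $\Omega=\R$ and $\xb=0$ mark the limits of these results. The first is built on $x\sin\ln|x|$, a standard Lipschitz function without directional derivatives at the origin. That the rate of a generalized Newton method depends on the quality of the linearization is well known; see \cite{KK}.

\begin{example}[For $\mu=0$, a fixed $\epsilon$ does not give a superlinear rate]\label{ex:epsilon}
Let $C=\R$ and $c=1/(e^{2\pi}-1)<1/100$. Define $f(0)=0$ and $f(x)=x+cx\sin\ln|x|$ for $x\neq0$. Away from the origin,
\[
f'(x)=1+c\big(\sin\ln|x|+\cos\ln|x|\big),\qquad\omega(x)=c\,\big|\cos\ln|x|\big|.
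\]
Thus $f$ is Lipschitz continuous, and $\partial f(x)\subset[1/2,2]$ for all $x$. Conditions \eqref{eq:gamma} and \eqref{eq:inv}--\eqref{eq:constants} hold with
\[
\mu=0,\quad\Gamma=\lambda=2,\quad r=\delta=1,\quad\theta=1/8,\quad\eta=1/24,\quad\epsilon=1/100,
\]
the upper bounds in \eqref{eq:constants} being $1/12$ and $1/16$. Take $\eta_k=\theta_k=0$ and $x_0=e^{-2\pi}$. If $x_k$ is an integer power of $e^{-2\pi}$, then $f(x_k)=x_k$ and $f'(x_k)=1+c$, so
\[
x_{k+1}=\frac{c}{1+c}\,x_k=e^{-2\pi}x_k.
\]
Therefore $t_{k+1}/t_k=e^{-2\pi}$ for every $k$.
\end{example}

\begin{example}[The tolerance $\theta_k=1$ cannot be allowed]
Let $f(x)=x$, $C=[0,+\infty)$ and $x_k>0$. For any $\eta_k>0$, the point $y_k=-\eta_kx_k\notin C$ satisfies \eqref{eq:residual}. For all $z\ge0$,
\[
(y_k-x_k)(z-x_k)\le(1+\eta_k)x_k^2\le|y_k-x_k|^2.
\]
Hence $x_k\in P_C(y_k,x_k,1)$, and the method may remain at $x_0$ forever.
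\end{example}

\section{Conclusions}\label{sec:conclusions}
The local theory of the inexact Newton-InexP method, for smooth and nonsmooth equations alike, follows from inequality \eqref{eq:key} and one induction. Of the projection test, the proof uses only the instance $z=\xb$. In particular, closedness and convexity of $C$ serve only to guarantee that Step~2 can be performed, and play no part in the estimates.

\end{document}
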